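# Equally Spaced Samples Maximize the Smoothing Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *degrees of freedom* of a smoothing spline set the complexity penalty in generalized cross validation (GCV). The GCV filter of Bottegal and Pillonetto propagates them for arbitrary sampling instants. Its steady state gives their growth rate $R$, the *asymptotic smoothing ratio*, but only for equally spaced instants. We show that this value bounds every other sampling pattern. For any spline order $m$ and any regularization parameter, $t$ samples with the same mean period have at most $tR+m$ degrees of freedom. The rate $R$ is attained if and only if the mean absolute deviation of the sampling periods tends to zero. The result follows from an exact inequality on the circle: for every kernel with completely monotone spectrum, the Gram eigenvalues at equally spaced points are majorized by those at any other points. For these kernels, equal spacing thus optimizes every concave trace criterion at once, including the information gain at every noise level.

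## 1 Introduction

Spline smoothing of order $m$ rests on the model

$$
f^{(m)}=\text{white noise},\qquad y_k=f(s_k)+e_k,
$$

where $s_1<s_2<\cdots$ are the sampling instants and the errors $e_k$ have variance $\gamma$ [17]. The regularization parameter $\gamma$ is often chosen by minimizing

$$
\mathrm{GCV}_t=\frac{S_t}{t(1-\delta_t/t)^2},
$$

where $S_t$ is the residual sum of squares and the degrees of freedom $\delta_t$ are the trace of the influence matrix [6].

Bottegal and Pillonetto [3] derived a filter that updates $S_t$ and $\delta_t$ at constant cost per sample, also under non-uniform sampling. For a constant sampling period, its steady state yields $\lim\delta_t/t$. This limit had been introduced, and computed for cubic splines, in [8]. It is then natural to ask what the steady-state value says about irregular sampling. Can a different arrangement of the same number of samples per unit time give the spline more degrees of freedom?

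The available results do not settle this question. Eigenvalue estimates for splines [15, 16] describe $\delta_t$ for designs satisfying regularity conditions, up to constants or in the dense sampling limit. Concavity arguments such as those in [12, 14] compare the samples with observations spread continuously in time. They ignore aliasing, and the resulting bound is never attained (Section 4.1). In optimal design, exact results on equal spacing are known for the Ornstein–Uhlenbeck process [2], while those in [13] cover smoother processes but concern integration from dense designs. For bandlimited signals, non-uniform sampling can be better than uniform sampling [11].

The closest result in spirit is the *universal optimality* theorem of Cohn and Kumar [5]. On the circle, it states that equally spaced points minimize every pair energy that is completely monotone in the squared chordal distance. However, $\delta_t$ is not a sum over pairs, since it depends on all the eigenvalues of a covariance matrix. For $m=1$ that matrix is affine in the sampling periods, so $\delta_t$ is concave in them and one can average over shifts. This concavity is already lost for cubic splines (Section 4.1).

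In this paper we prove that equal spacing maximizes the smoothing ratio for all $m$ and $\gamma$, with no regularity assumption on the competing design. We do so by comparing all partial sums of eigenvalues. The proof adapts the auxiliary function method of [5] to pair sums weighted by the entries of a projection matrix. These weights have both signs, and the required positivity is recovered from an inequality of de Bruijn and Springer [4] on zeros of polynomials.

Section 2 states the finite-sample bound and the majorization result behind it. Section 3 discusses asymptotic consequences and the case of equality. Examples and conclusions follow, and the proofs are gathered in the Appendix.

## 2 The bound on the degrees of freedom

### 2.1 State space model

Let $T_k=s_{k+1}-s_k$ and let the white noise have unit intensity. With state $x_k=(f^{(m-1)}(s_k),\dots,f(s_k))^T$, the model is

$$
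x_{k+1}=A_kx_k+\omega_k,\qquad y_k=Cx_k+e_k,\qquad C=(0\ \cdots\ 0\ 1).
$$

The matrix $A_k$ is lower triangular, $\omega_k$ has covariance $Q_k$, and

$$
[A_k]_{ij}=\frac{T_k^{i-j}}{(i-j)!}\quad(i\ge j),\qquad
[Q_k]_{ij}=\frac{T_k^{i+j-1}}{(i-1)!\,(j-1)!\,(i+j-1)}.
$$

The initial state has an arbitrary covariance $P_0$. It and all the noises have zero mean and are mutually uncorrelated. The classical smoothing spline is the limit $P_0=pI$, $p\to\infty$.

If $W_t$ is the covariance of $(f(s_1),\dots,f(s_t))$, then

$$
\delta_t=\operatorname{Tr}\phi(W_t),\qquad \phi(\lambda)=\frac{\lambda}{\lambda+\gamma}.
$$

Let $P_k$ be the prediction covariance of the Kalman filter and $\Sigma_k=\partial P_k/\partial\gamma$. It is shown in [3] that, when $T_k\equiv T$, these matrices converge to limits $\bar P,\bar\Sigma$ and

$$
\lim_{t\to\infty}\frac{\delta_t}{t}=1-\gamma\,\frac{C\bar\Sigma C^T+1}{C\bar PC^T+\gamma}. \tag{1}
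$$

### 2.2 The bound

Define

$$
\Psi(\omega)=\sum_{n\in\mathbb Z}(\omega+2\pi n)^{-2m},\qquad
R(\gamma,T)=\frac1{2\pi}\int_0^{2\pi}\phi\big(T^{2m-1}\Psi(\omega)\big)\,d\omega .
$$

**Proposition 1.** *Let $m\ge1$, $\gamma>0$ and $t\ge2$. For any $P_0$ and any instants with mean period $(s_t-s_1)/(t-1)\le T$, one has*

$$
\delta_t\le t\,R(\gamma,T)+m. \tag{2}
$$

*If $T_k\equiv T$, then also $\delta_t\ge t\,R(\gamma,T)-m$.*

In particular, $R(\gamma,T)$ coincides with (1). No rearrangement of equally spaced samples within their time span can gain more than $2m$ degrees of freedom, however large $t$ is. The bounds are uniform in $P_0$, so they also hold for the classical spline.

### 2.3 Majorization on the circle

The term $m$ in (2) comes from the boundary. On the circle the comparison is exact, and it holds for a wider class of models.

Consider a nonzero *completely monotone* spectrum

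$$
\sigma(\omega)=\int_{(0,\infty)}e^{-\tau\omega}\,\nu(d\tau),\qquad \nu\ge0,
$$

which is finite for $\omega>0$. Fix $\theta\in[0,1)$ and assume $\sum_{j\in\mathbb Z}\sigma(|j+\theta|)<\infty$. Given distinct angles $\xi_1,\dots,\xi_t\in[0,2\pi)$, set

$$
v_j=(e^{ij\xi_1},\dots,e^{ij\xi_t})^T,\qquad
M=\sum_{j\in\mathbb Z}\sigma(|j+\theta|)\,v_jv_j^*. \tag{3}
$$

For $\theta=0$, this is the Gram matrix of the periodic kernel with Fourier coefficients $\sigma(|j|)$. A shift $\theta>0$ accommodates spectra that are singular at the origin, such as $\omega^{-\alpha}$ for any real $\alpha>1$.

Let $\lambda_1\ge\dots\ge\lambda_t$ be the eigenvalues of $M$. A superscript $\circ$ denotes quantities computed at equally spaced angles.

**Proposition 2.** *For every configuration of angles,*

$$
\sum_{i=1}^r\lambda_i\ \ge\ \sum_{i=1}^r\lambda_i^\circ,\qquad r=1,\dots,t, \tag{4}
$$

*with equality for $r=t$. Hence $\operatorname{Tr}\psi(M)\le\operatorname{Tr}\psi(M^\circ)$ for every concave $\psi$. If $\psi$ is strictly concave, equality holds only for equally spaced angles.*

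For $\theta=0$, the case $r=1$ of (4) follows from [5] by testing $M$ on the constant vector. The degrees of freedom require the whole range of $r$.

## 3 Asymptotic behavior and the smoothing ratio

### 3.1 Which sampling patterns attain the bound

In the next statement the design may change with $t$, and $t$ may run through any increasing sequence of integers.

**Proposition 3.** *Fix $m$ and $\gamma>0$, and assume $(s_t-s_1)/t\to T>0$. Then $\limsup\delta_t/t\le R(\gamma,T)$, and*

$$
\frac{\delta_t}{t}\to R(\gamma,T)\quad\Longleftrightarrow\quad\frac1t\sum_{k=1}^{t-1}|T_k-T|\to0 .
$$

Suppose, for instance, that the periods are stationary and ergodic, have mean $T$, and are not almost surely constant. Then $\limsup\delta_t/t<R(\gamma,T)$ almost surely. Poisson sampling is one such case.

### 3.2 Innovations and the GCV score

The same comparison applies to the Kalman part of the GCV filter.

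**Proposition 4.** *Fix $m$, $\gamma>0$ and $P_0$, and assume $(s_t-s_1)/t\to T>0$. If $\bar P$ is the steady-state covariance for the constant period $T$, then*

$$
\limsup_{t\to\infty}\frac1t\sum_{k=1}^t\log(CP_kC^T+\gamma)\le\log(C\bar PC^T+\gamma).
$$

In the Gaussian case, the mutual information between $f$ and the data is $\frac12\sum_k\log(1+CP_kC^T/\gamma)$. Periodic sampling therefore maximizes the information per sample for a chain of integrators of any length.

The bound (2) also transfers to the GCV score. Under the model, $\mathbb E S_t=\gamma^2\operatorname{Tr}(W_t+\gamma I)^{-1}=\gamma(t-\delta_t)$. Hence, in the setting of Proposition 1,

$$
\mathbb E\,\mathrm{GCV}_t=\frac{\gamma}{1-\delta_t/t}\le\frac{\gamma}{1-R(\gamma,T)-m/t}
$$

whenever the last denominator is positive. Thus the off-line computation (1) bounds the GCV penalty of each filter in a bank, using only the mean sampling rate.

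## 4 Examples

### 4.1 Cubic splines

Let $m=2$ and $T=1$, so that $\Psi(\omega)=(2+\cos\omega)/(12(1-\cos\omega)^2)$. The substitution $x=\tan(\omega/2)$ gives a closed form for $R$, as first obtained in [8]:

$$
R(\gamma,1)=\frac1\pi\int_{\mathbb R}\frac{(3+x^2)\,dx}{3+4x^2+cx^4}
=\frac{\sqrt3+c^{-1/2}}{\sqrt{4+2\sqrt{3c}}},\qquad c=1+48\gamma .
$$

The comparison with continuously spread observations gives instead $\frac1{2\pi}\int_{\mathbb R}\phi(\omega^{-2m})\,d\omega$. This exceeds $R(\gamma,1)$ for every $m$ and $\gamma$, since $\phi$ is strictly subadditive. For $m=2$ it equals $\gamma^{-1/4}/\sqrt8$.

The table compares these values with the ratio $\frac12R(\gamma/2,2)$, obtained by taking two measurements at every second instant.

| $\gamma$ | Paired samples | Sharp bound $R$ | Continuous bound |
|---|---|---|---|
| 0.001 | 0.4996 | 0.9861 | 1.9882 |
| 0.01 | 0.4956 | 0.8911 | 1.1180 |
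| 0.1 | 0.4627 | 0.6112 | 0.6287 |
| 1 | 0.3376 | 0.3528 | 0.3536 |

To see that concavity in the periods fails, take three instants with periods $a$ and $1-a$. The classical cubic spline has

$$
\delta_3=2+\phi\left(\frac{a^2(1-a)^2}{6(1-a+a^2)}\right),
$$

which is strictly convex near $a=0$.

### 4.2 Periodic kernels

By (4), equal spacing maximizes the determinant and the smallest eigenvalue of (3), and minimizes its condition number. Taking $\theta=0$, $\sigma(\omega)=(\omega+\epsilon)^{-2m}$ and $\epsilon\to0$ shows that it maximizes the degrees of freedom of the periodic smoothing spline for every finite $t$.

A nonincreasing spectrum is not enough. For the kernel $1+2\cos\xi$, two antipodal points give eigenvalues $(4,2)$, whereas two points at distance $2\pi/3$ give $(3,3)$.

## 5 Conclusions

For splines of every order, the steady state of the GCV filter gives the largest smoothing ratio achievable at a given sampling rate, and only asymptotically regular sampling attains it. The underlying majorization holds for all completely monotone spectra. Matérn and Gaussian spectra are not completely monotone in $|\omega|$, and the present proof does not cover them.

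## 6 Appendix

We use three standard facts [10].

- *Ky Fan's principle.* The sum of the $k$ smallest eigenvalues of a Hermitian matrix $M$ is the minimum of $\operatorname{Tr}(\Pi M)$ over orthogonal projectors $\Pi$ of rank $k$.
- *Interlacing.* If $B$ is the compression of $M$ to a subspace of codimension $k$, then $\lambda_i(M)\ge\lambda_i(B)\ge\lambda_{i+k}(M)$.
- *Karamata's inequality.* Relations (4), with equal totals, imply $\sum\psi(\lambda_i)\le\sum\psi(\lambda_i^\circ)$ for concave $\psi$. The inequality is strict if $\psi$ is strictly concave and $\lambda\ne\lambda^\circ$.

### 6.1 Two lemmas

Let $r=2q$ be even, with $2\le r<t$, and let $\mathbb H=\mathbb Z+\frac12$. For $\omega\in\mathbb H$ put $w_\omega=(e^{i\omega\xi_a})_{a=1}^t$. Let $\Pi$ be the projector onto the orthogonal complement of the $r$ vectors $w_\omega$ with $|\omega|<r/2$. It is real and symmetric, and has rank $t-r$.

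For $\tau\ge0$ and $u\in\mathbb C^t$, define

$$
\kappa_\tau(\xi)=\frac{\cos(\xi/2)}{\cosh\tau-\cos\xi},\qquad
\mathcal L_\tau=-\sum_{a\ne b}\Pi_{ab}\,|u_a-u_b|^2\,\kappa_\tau(\xi_a-\xi_b).
$$

Summing two geometric series gives, for $\tau>0$,

$$
2\sinh(\tau/2)\,\kappa_\tau(\xi)=\sum_{\omega\in\mathbb H}e^{-\tau|\omega|}e^{i\omega\xi}. \tag{5}
$$

The terms of $\mathcal L_\tau$ can have either sign. Nevertheless, the following holds.

**Lemma 5.** *For every $u\in\mathbb C^t$ and $\tau>0$, one has $0\le\mathcal L_\tau\le\mathcal L_0$.*

**Proof:** Splitting $u$ into real and imaginary parts, we may assume that it is real.

*Step 1: reduction to $r+1$ points.* Let the columns of $V$ be a real basis of $\ker\Pi$. Any $r$ rows of $V$ are independent, by the Vandermonde determinant. For real $x$, the Cauchy–Binet formula gives

$$
x^T\Pi x\,\det(V^TV)=\sum_{|I|=r+1}\big(\det[V\ x]_I\big)^2,
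$$

where $I$ runs over sets of rows. So $\Pi$ is a sum of matrices $cc^T$, where each real vector $c$ is supported on $r+1$ points and is orthogonal to the columns of $V$. Such a vector is determined by its support up to a scalar. It thus suffices to treat $\Pi=cc^T$ on $n=2q+1$ points $\xi_1,\dots,\xi_n$.

Let $u(z)$ be the real trigonometric polynomial of degree at most $q$ with $u(\xi_a)=u_a$. Set

$$
F(z)=\prod_{a=1}^n\sin\frac{z-\xi_a}{2},\qquad c_a=\frac1{F'(\xi_a)},\qquad
\Gamma_g(z)=\sum_{a=1}^n\frac{c_a\,g(\xi_a)}{2\sin((z-\xi_a)/2)} .
$$

For a trigonometric polynomial $g$, the function $g/F-\Gamma_g$ is entire and changes sign under $z\mapsto z+2\pi$. Its growth as $|\operatorname{Im}z|\to\infty$ shows that

$$
\Gamma_1=1/F,\qquad \Gamma_u=u/F,\qquad \Gamma_{u^2}=u^2/F-k, \tag{6}
$$

where $k$ contains only frequencies $|\omega|\le q-\frac12$.

In the upper half-plane,

$$
\frac1{2\sin(z/2)}=-i\sum_{\omega\in\mathbb H,\ \omega>0}e^{i\omega z}. \tag{7}
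$$

There $1/F$ decays like $e^{-(q+1/2)\operatorname{Im}z}$, so it contains only frequencies $\omega\ge q+\frac12$. By (6) and (7), the vector $(c_a)$ is therefore orthogonal to $w_\omega$ for $|\omega|<r/2$. It is the vector we have to treat.

*Step 2: an integral formula.* Put $\eta=\tau/2$, and let $\langle\cdot\rangle$ denote the mean over $\xi\in[0,2\pi]$. For real $g$ and $h$, Parseval's identity on the line $z=\xi+i\eta$ gives, by (5) and (7),

$$
\operatorname{Re}\langle\Gamma_g\overline{\Gamma_h}\rangle
=\sinh\eta\sum_{a,b}c_ac_b\,g(\xi_a)h(\xi_b)\,\kappa_\tau(\xi_a-\xi_b).
$$

Hence $\mathcal L_\tau\sinh\eta=2\langle|\Gamma_u|^2\rangle-2\operatorname{Re}\langle\Gamma_{u^2}\overline{\Gamma_1}\rangle$. The functions $k$ and $1/F$ have no frequency in common, so (6) yields

$$
\mathcal L_\tau=\frac4{\sinh\eta}\left\langle\frac{(\operatorname{Im}u(\xi+i\eta))^2}{|F(\xi+i\eta)|^2}\right\rangle\ge0. \tag{8}
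$$

Now define

$$
G(z)=e^{iz/2}F(z),\qquad
\Delta_\eta g(\xi)=\frac{g(\xi+i\eta)-g(\xi-i\eta)}{2i\eta},\qquad
\Theta(\xi)=\frac{F(\xi-i\eta)}{F(\xi+i\eta)},
$$

and $\Delta_0g=g'$. For real $\xi$ we have $|\Theta|=1$, $\eta\,\Delta_\eta u=\operatorname{Im}u(\xi+i\eta)$, and

$$
2\eta\,|\Delta_\eta G|=|F(\xi+i\eta)|\,\big|e^{\eta/2}-e^{-\eta/2}\Theta\big|.
$$

Expanding the Poisson kernel gives

$$
\left|\frac{\Delta_\eta u}{\Delta_\eta G}\right|^2
=\frac2{\sinh\eta}\,\frac{(\operatorname{Im}u(\xi+i\eta))^2}{|F(\xi+i\eta)|^2}
\Big(1+2\operatorname{Re}\sum_{l\ge1}e^{-l\eta}\Theta^l\Big).
$$

The $l$-th term is a multiple of the real part of $(\Delta_\eta u)^2\,\Theta^{l-1}/F(\xi+i\eta)^2$. This function is $2\pi$-periodic, is analytic for $\operatorname{Im}\xi\ge0$, and vanishes as $\operatorname{Im}\xi\to\infty$. Its mean is therefore zero, and (8) becomes

$$
\mathcal L_\tau=2\langle|g_\eta|^2\rangle,\qquad g_\eta=\frac{\Delta_\eta u}{\Delta_\eta G}. \tag{9}
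$$

Since $G'=e^{i\xi/2}(F'+iF/2)$ has no real zeros, (9) extends to $\tau=0$ by continuity.

*Step 3: comparison with $\tau=0$.* We use the argument of de Bruijn and Springer [4], in the form developed by Arestov [1]. One has $\Delta_\eta=\Lambda\Delta_0$, where $\Lambda$ multiplies $e^{ij\xi}$ by

$$
\mu_j=\frac{\sinh j\eta}{j\eta}=\prod_{l\ge1}\frac{(j+ib_l)(j-ib_l)}{b_l^2},\qquad b_l=\frac{\pi l}{\eta},\qquad \mu_0=1.
$$

Multiplying by $\zeta^q$, with $\zeta=e^{i\xi}$, identify trigonometric polynomials having frequencies $-q,\dots,q+1$ with polynomials in $\zeta$ of degree at most $n$. Let $\mathcal S$ be the set of polynomials of degree exactly $n$ with all zeros in the closed unit disc.

For $p\in\mathcal S$ and $|\zeta|>1$, one has $\operatorname{Re}(\zeta\,\partial_\zeta p/p)\ge n/2>q$. So for real $b$ the operator $\zeta\partial_\zeta-q+ib$, whose multiplier is $j+ib$, maps $\mathcal S$ into itself. As $G\in\mathcal S$, the case $b=0$ gives $G'\in\mathcal S$. By continuity of zeros, the product formula gives $\Lambda\mathcal S\subset\mathcal S$.

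Let $p$ be any polynomial of degree $n$. Form $\tilde p\in\mathcal S$ by replacing each factor $\zeta-\zeta_0$ having $|\zeta_0|>1$ with $1-\bar\zeta_0\zeta$. Then $|p|\le|\tilde p|$ for $|\zeta|\ge1$, with equality on the circle.

For $|\epsilon|<1$ it follows that $\tilde p-\epsilon p\in\mathcal S$, and hence $\Lambda\tilde p-\epsilon\Lambda p\in\mathcal S$. This forces $|\Lambda p|\le|\Lambda\tilde p|$ for $|\zeta|>1$, and by continuity on the circle. Jensen's formula now gives

$$
\langle\log|\Lambda p|\rangle\le\langle\log|\Lambda\tilde p|\rangle=\log\mu_{q+1}+\langle\log|p|\rangle,
$$

with equality when $p\in\mathcal S$.

Apply this to $p=G'+wu'$, with $w\in\mathbb C$, and subtract the equality for $p=G'$. We obtain

$$
\langle\log|1+wg_\eta|\rangle\le\langle\log|1+wg_0|\rangle .
$$

Averaging over the circle $|w|=1/x$ gives $\langle\log^+(|g_\eta|/x)\rangle\le\langle\log^+(|g_0|/x)\rangle$ for every $x>0$. Since $|g|^2=4\int_0^\infty x\log^+(|g|/x)\,dx$, we conclude that $\langle|g_\eta|^2\rangle\le\langle|g_0|^2\rangle$. In view of (9), this completes the proof. ∎

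Now let $1\le r<t$ have either parity, and define

$$
d_l=\frac1t\operatorname{dist}^2\big(v_l,\ \operatorname{span}\{v_0,\dots,v_{r-1}\}\big)\in[0,1],\qquad l\in\mathbb Z .
$$

Conjugation followed by multiplication by $\operatorname{diag}(e^{i(r-1)\xi_a})$ maps $v_l$ to $v_{r-1-l}$. Hence $d_l=d_{r-1-l}$. For equally spaced angles, $d_l^\circ=0$ if $l\bmod t\in\{0,\dots,r-1\}$, and $d_l^\circ=1$ otherwise.

**Lemma 6.** *For every $\tau>0$,*

$$
\sum_{l\ge r}e^{-\tau l}d_l\le\sum_{l\ge r}e^{-\tau l}d_l^\circ .
$$

*If equality holds for some $\tau$, then $d_l=1$ for $r\le l<t$.*

**Proof:** First let $r$ be even. For $\omega\in\mathbb H$ write

$$
d(\omega)=d_{\omega+(r-1)/2}=\frac1t\sum_{a,b}\Pi_{ab}\,e^{i\omega(\xi_a-\xi_b)},\qquad
E(\tau)=\sum_{\omega>0}e^{-\tau\omega}d(\omega).
$$

The function $d$ is even and vanishes for $|\omega|<r/2$. We must show that $E\le E^\circ$.

Choose $u_a=e^{it\xi_a}$ in Lemma 5. Then $-|u_a-u_b|^2=2\cos(t(\xi_a-\xi_b))-2$, and (5) gives

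$$
\frac{2\sinh(\tau/2)}{t}\,\mathcal L_\tau
=\sum_{\omega\in\mathbb H}d(\omega)\big(e^{-\tau|\omega-t|}+e^{-\tau|\omega+t|}-2e^{-\tau|\omega|}\big).
$$

For $\omega>0$, the bracket equals $2(\cosh t\tau-1)e^{-\tau\omega}-2\sinh(\tau(t-\omega)_+)$. Therefore

$$
\frac{\sinh(\tau/2)}{2t}\,\mathcal L_\tau
=(\cosh t\tau-1)E(\tau)-\sum_{0<\omega<t}d(\omega)\sinh(\tau(t-\omega)). \tag{10}
$$

By (5), $\tau E(\tau)\to\operatorname{Tr}\Pi/t=(t-r)/t$ as $\tau\to0$. Dividing (10) by $\tau$ and passing to the limit, we get

$$
\frac{\mathcal L_0}{4t}=\frac{t(t-r)}2-\sum_{0<\omega<t}d(\omega)(t-\omega). \tag{11}
$$

Set

$$
\beta=\frac{\sinh(\tau r/2)}{r/2}\ \ge\ 2\sinh(\tau/2),\qquad h(x)=\sinh(\tau x)-\beta x .
$$

By Lemma 5, the left side of (10) is at most $\beta$ times the left side of (11). This reads

$$
(\cosh t\tau-1)E(\tau)\le\frac{\beta\,t(t-r)}2+\sum_{0<\omega<t}d(\omega)\,h(t-\omega). \tag{12}
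$$

For equally spaced angles $u$ is constant, so $\mathcal L_\tau=\mathcal L_0=0$ and (12) is an equality.

Since $\sinh(\tau x)/x$ is strictly increasing, there are three ranges of $\omega$:

- for $0<\omega<r/2$, one has $d=d^\circ=0$;
- for $r/2<\omega<t-r/2$, one has $d\le1=d^\circ$ and $h(t-\omega)>0$;
- for $t-r/2<\omega<t$, one has $d\ge0=d^\circ$ and $h(t-\omega)<0$.

Subtracting (12) from its equally spaced version thus gives

$$
(\cosh t\tau-1)\big(E^\circ(\tau)-E(\tau)\big)\ \ge\ \sum_{0<\omega<t}|d^\circ(\omega)-d(\omega)|\,|h(t-\omega)|. \tag{13}
$$

This proves both claims for even $r$.

For odd $r$, consider the $2t$ angles $\xi_a/2$ and $\xi_a/2+\pi$, with $2r$ in place of $r$. Their vectors are $v'_{2l}=(v_l,v_l)$ and $v'_{2l+1}=(Uv_l,-Uv_l)$, where $U=\operatorname{diag}(e^{i\xi_a/2})$. Vectors of even index are orthogonal to those of odd index. Hence $d'_{2l}=d'_{2l+1}=d_l$, and likewise for $d^\circ$. The even case, applied with $\tau/2$, gives the result. ∎

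### 6.2 Proof of Proposition 2

The trace of $M$ does not depend on the angles. So (4) amounts to

$$
D_r:=\sum_{i>r}(\lambda_i^\circ-\lambda_i)\ge0,\qquad 1\le r<t .
$$

For equally spaced angles, $v_j$ is an eigenvector of $M^\circ$ with eigenvalue $t\sum_n\sigma(|\omega+nt|)$, evaluated at $\omega=j+\theta$. This function of $\omega$ is even, $t$-periodic and convex on $(0,t)$. It is therefore nonincreasing on $[0,t/2]$.

It follows that the $r$ largest eigenvalues of $M^\circ$ correspond to $r$ consecutive integers $j_0,\dots,j_0+r-1$ with the smallest values of $|j+\theta|$. The numbers $\omega_+=j_0+r+\theta$ and $\omega_-=1-j_0-\theta$ are positive.

For arbitrary angles, let $\Pi'$ project onto the orthogonal complement of $v_{j_0},\dots,v_{j_0+r-1}$. Then $v_{j_0+l}^*\Pi'v_{j_0+l}=t\,d_l$. Ky Fan's principle and the symmetry $d_l=d_{r-1-l}$ give

$$
\sum_{i>r}\lambda_i\le\operatorname{Tr}(\Pi'M)=t\sum_{l\ge r}d_l\,\big[\sigma(l-r+\omega_+)+\sigma(l-r+\omega_-)\big],
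$$

with equality for equally spaced angles. By Lemma 6,

$$
D_r\ \ge\ t\int\big(e^{-\tau\omega_+}+e^{-\tau\omega_-}\big)\sum_{l\ge r}e^{-\tau(l-r)}(d_l^\circ-d_l)\ \nu(d\tau)\ \ge\ 0. \tag{14}
$$

This proves (4), and Karamata's inequality gives the claim for concave $\psi$.

Suppose equality holds for a strictly concave $\psi$. Then $D_1=0$, so Lemma 6 with $r=1$ gives $d_l=1$ for $1\le l<t$. In other words, $\sum_ae^{il\xi_a}=0$ for these $l$. By Newton's identities, the $e^{i\xi_a}$ are the roots of $\zeta^t-\text{const}$, and so they are equally spaced. ∎

### 6.3 Proof of Proposition 1

Let $\mathcal N$ be the space of $c\in\mathbb C^t$ with $\sum_kc_ks_k^i=0$ for $0\le i<m$. Its codimension is at most $m$. For $c\in\mathcal N$, Taylor's formula gives

$$
\sum_kc_kf(s_k)=\int g_c(s)f^{(m)}(s)\,ds,\qquad
g_c(s)=\sum_kc_k\frac{(s_k-s)_+^{m-1}}{(m-1)!},
$$

where $g_c$ vanishes outside $[s_1,s_t]$.

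Applied to the random signal, this formula gives $c^*W_tc=\int|g_c|^2$, whatever $P_0$ is. Applied to $f(s)=e^{-i\omega s}$, it gives the Fourier transform of $g_c$.

Take $L>s_t-s_1$ and $\theta\in(0,1)$. Parseval's identity on $[s_1,s_1+L]$, with frequencies $2\pi(j+\theta)/L$, yields

$$
c^*W_tc=\sum_{j\in\mathbb Z}\sigma(|j+\theta|)\Big|\sum_kc_ke^{-i(j+\theta)\xi_k}\Big|^2,\qquad c\in\mathcal N,
$$

where

$$
\xi_k=\frac{2\pi(s_k-s_1)}L,\qquad
\sigma(\omega)=\frac{L^{2m-1}}{(2\pi\omega)^{2m}},\qquad
\nu(d\tau)=\frac{(L\tau)^{2m-1}\,d\tau}{(2\pi)^{2m}(2m-1)!}. \tag{15}
$$

So $W_t$ and a unitary conjugate of the matrix $M$ in (3) have the same compression $B$ to $\mathcal N$. Since $\phi$ is increasing and $0\le\phi\le1$, interlacing shows that

$$
\delta_t\ \text{ and }\ \operatorname{Tr}\phi(M)\ \text{ both lie in }\ \big[\operatorname{Tr}\phi(B),\ \operatorname{Tr}\phi(B)+m\big]. \tag{16}
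$$

The eigenvalues of $M^\circ$ are

$$
(L/t)^{2m-1}\,\Psi\big(2\pi(j+\theta)/t\big),\qquad j=0,\dots,t-1. \tag{17}
$$

For $L=tT$, it follows that $\int_0^1\operatorname{Tr}\phi(M^\circ)\,d\theta=tR(\gamma,T)$. By (16) and Proposition 2, $\delta_t\le m+\operatorname{Tr}\phi(M^\circ)$ for every $\theta$. Integration over $\theta$ gives (2).

If $T_k\equiv T$, then $M=M^\circ$, and the same integration gives

$$
\delta_t\ge\operatorname{Tr}\phi(B)\ge tR(\gamma,T)-m. \tag{18}
$$

This is the second claim. ∎

### 6.4 Proof of Proposition 3

The upper bound follows from (2) and the continuity of $R$ in $T$. Rescaling time, the data and $\gamma$, we may assume $T=1$. Write $R=R(\gamma,1)$.

*Sufficiency.* Assume $\sum|T_k-1|=o(t)$. Fix $\ell>m$ and split the instants into blocks of $\ell$, discarding a remainder.

Vectors of $\mathcal N$ supported on different blocks are orthogonal, and their functions $g_c$ have disjoint supports. The compression of $W_t$ to their span is therefore block diagonal. By interlacing, $\delta_t$ is at least the sum of the quantities $\operatorname{Tr}\phi(B)$ of the individual blocks.

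Each of these is a continuous function of the periods in its block. By (18), it is at least $\ell R-m$ when these periods equal 1. In all but $o(t)$ blocks the periods are $1+o(1)$. Hence $\liminf\delta_t/t\ge R-m/\ell$, and $\ell$ is arbitrary.

*Necessity.* Assume $\delta_t/t\to R$. Use (15) with $L=s_t-s_1+1$ and $\theta=\frac12$. By (16) and (17), $\operatorname{Tr}\phi(M^\circ)-\operatorname{Tr}\phi(M)=o(t)$. By concavity and summation by parts, this difference is at least

$$
\sum_i\phi'(\lambda_i^\circ)(\lambda_i^\circ-\lambda_i)
=\sum_{r=1}^{t-1}\big(\phi'(\lambda_{r+1}^\circ)-\phi'(\lambda_r^\circ)\big)D_r .
$$

The weights multiplying $D_r$ are nonnegative. They vanish for odd $r$, because $\theta=\frac12$ pairs the eigenvalues (17). For $0<a<b<1$, their sum over $at\le r\le bt$ tends to $\phi'(\Psi(\pi b))-\phi'(\Psi(\pi a))>0$. Consequently,

$$
\text{for all }0<a<b<1\text{ there are even }r=r(t)\in[at,bt]\text{ with }D_r=o(t). \tag{19}
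$$

We first show that the periods are close to integers. Take $r$ as in (19). Here $\omega_\pm=(r+1)/2$, so (14) reads $D_r\ge2t\int(E^\circ-E)\,d\nu$. By (15), $\nu([1/t,2/t])$ is of order $1/t$. For $\tau\in[1/t,2/t]$ and $x\in[r/8,r/4]$, one has

$$
|h(x)|\ge x\tau^3(r^2/4-x^2)/6,
$$

which is bounded away from zero.

Hence, by (13), the sum of $d(\omega)$ over $t-\omega\in[r/8,r/4]$ is $o(t)$. So $d(\omega)=o(1)$ for some $\omega$ in this range. This means that there is a combination $p$ of the functions $e^{i\omega'\xi}$, with $\omega'\in\mathbb H$ and $|\omega'|<r/2$, such that

$$
\sum_k\epsilon_k^2=o(t),\qquad \epsilon_k=|e^{i\omega\xi_k}-p(\xi_k)| .
$$

Let $\alpha$ be uniform on $[0,2\pi)$. We use three observations:

- The numbers $\cos(\alpha+\omega\xi_k)$ and $\cos(\alpha+\omega\xi_{k+1})$ have opposite signs with probability $2\operatorname{dist}(\omega T_k/L,\mathbb Z)$.
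- The number $\operatorname{Re}(e^{i\alpha}p(\xi_k))$ has the same strict sign as $\cos(\alpha+\omega\xi_k)$, except with probability at most $\epsilon_k$.
- The function $\operatorname{Re}(e^{i\alpha}p)$ changes sign fewer than $r$ times on $[0,2\pi)$.

Counting expected sign changes gives

$$
2\sum_k\operatorname{dist}(\omega T_k/L,\mathbb Z)\le r+2\sum_k\epsilon_k=r+o(t).
$$

Moreover, $\sum_k|T_k-\omega T_k/L|\le|L-\omega|\le r/4+o(t)$. Since $r\le bt$ and $b$ is arbitrary,

$$
\sum_k\operatorname{dist}(T_k,\mathbb Z)=o(t). \tag{20}
$$

Next we show that only $o(t)$ periods are smaller than $\frac12$. Suppose not. By (20), along a subsequence, a positive fraction of the periods are at most $\varepsilon_t$, where $\varepsilon_t\to0$.

Consider the windows $s_k,\dots,s_{k+m}$ that start with such a period. At most $mL/H$ windows are longer than $H$. So, for some constants $H$ and $\rho\in(0,1)$, at least $\rho t$ of these windows are pairwise disjoint and have length at most $H$.

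On such a window, of length $\ell$, let $c\in\mathcal N$ contain the coefficients of the $m$-th divided difference. Then $m!\,g_c$ is a B-spline with unit integral and values in $[0,m/\ell]$ [7], so $\int g_c^2\le1/\ell$. Also $\|c\|\ge1/(T_k\ell^{m-1})$. Thus

$$
\frac{c^*Bc}{\|c\|^2}\le T_k^2\,\ell^{2m-3}\le\varepsilon_tH^{2m-2}.
$$

These vectors are mutually orthogonal. By Ky Fan's principle, $\sum_{i>r}\lambda_i=o(t)$ for all $r\ge(1-\rho)t$. On the other hand, the eigenvalues (17) are bounded away from zero. This contradicts (19) with $a=1-\rho$ and $b=1-\rho/2$.

Together with (20), this gives $\sum(1-T_k)_+=o(t)$. Since $\sum(T_k-1)=o(t)$, we obtain $\sum|T_k-1|=o(t)$. ∎

### 6.5 Proof of Proposition 4

Let $\psi(\lambda)=\log(1+\lambda/\gamma)$. The innovations factorization of $W_t+\gamma I$ gives $\sum_k\psi(CP_kC^T)=\operatorname{Tr}\psi(W_t)$.

Use (15) with $\theta=\frac12$ and $L=s_t-s_1+T$. The traces of $W_t$ and $M$ grow polynomially in $t$. Interlacing with their common compression $B$, followed by Proposition 2, gives

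$$
\operatorname{Tr}\psi(W_t)=\operatorname{Tr}\psi(M)+O(\log t)\le\operatorname{Tr}\psi(M^\circ)+O(\log t).
$$

Replacing $L$ with $tT$ multiplies $M^\circ$ by $1+o(1)$, which changes $\operatorname{Tr}\psi(M^\circ)$ by $o(t)$. For $L=tT$, the equality above applied to $T_k\equiv T$ shows that $\operatorname{Tr}\psi(M^\circ)/t\to\psi(C\bar PC^T)$, since $P_k\to\bar P$ [9]. Adding $\log\gamma$ to both sides completes the proof. ∎

## References

[1] V. V. Arestov. On integral inequalities for trigonometric polynomials and their derivatives. *Math. USSR Izvestiya*, 18, 1982.

[2] A. Baldi Antognini and M. Zagoraiou. Exact optimal designs for computer experiments via Kriging metamodelling. *J. Statist. Plann. Inference*, 140, 2010.

[3] G. Bottegal and G. Pillonetto. The generalized cross validation filter. arXiv:1706.02495, 2017.

[4] N. G. de Bruijn and T. A. Springer. On the zeros of composition-polynomials. *Indag. Math.*, 9, 1947.

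[5] H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.*, 20, 2007.

[6] P. Craven and G. Wahba. Smoothing noisy data with spline functions. *Numer. Math.*, 31, 1979.

[7] C. de Boor. *A Practical Guide to Splines*. Springer, revised edition, 2001.

[8] G. De Nicolao, G. Ferrari-Trecate, and G. Sparacino. Fast spline smoothing via spectral factorization concepts. *Automatica*, 36, 2000.

[9] T. Kailath, A. H. Sayed, and B. Hassibi. *Linear Estimation*. Prentice Hall, 2000.

[10] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2nd edition, 2011.

[11] E. Mohammadi and F. Marvasti. Sampling and distortion tradeoffs for bandlimited periodic signals. arXiv:1405.3980, 2014.

[12] M. Opper and F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. *Advances in Neural Information Processing Systems*, 11, 1999.

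[13] K. Ritter. Asymptotic optimality of regular sequence designs. *Ann. Statist.*, 24, 1996.

[14] M. W. Seeger, S. M. Kakade, and D. P. Foster. Information consistency of nonparametric Gaussian process methods. *IEEE Trans. Inform. Theory*, 54, 2008.

[15] P. Speckman. Spline smoothing and optimal rates of convergence in nonparametric regression models. *Ann. Statist.*, 13, 1985.

[16] F. Utreras. Natural spline functions, their associated eigenvalue problem. *Numer. Math.*, 42, 1983.

[17] G. Wahba. *Spline Models for Observational Data*. SIAM, 1990.
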